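# Bounded Regret in Contextual Bandits with Latent State Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Nelson et al. [2022] proved an $O(\sqrt T)$ regret bound for contextual bandits driven by a hidden Markov chain. We show that, for the same definition of regret, the dependence on the horizon can disappear. Small estimation errors are costly only near ties between actions, and near a tie the previous reward can reveal which action is better. Our algorithm sets this gain against the cost of learning. Under diversity and margin conditions its regret is $O(\log T)$. For positive models in which each action's reward laws are linearly independent, the regret at every horizon is $O(\log(2/s))$, where $s$ is the smallest singular value of the transition matrix. With no margin condition it is $O(1/s)$. We prove matching lower bounds. Bounded regret also holds with infinite-variance rewards and with an unknown hidden Markov model.

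## 1 INTRODUCTION

In many sequential decision problems, a reward is also a measurement of a persistent hidden state:

- A student's answer to one exercise says something about their readiness for the next.
- The yield of one plot of land says something about the geology of its neighbor.

Nelson et al. [2022] model such problems with a hidden Markov model (HMM), and observe that expected rewards are linear in the posterior over the state. Their main theorem bounds by $O(\sqrt T)$ the expected reward lost to an oracle that knows all parameters and acts on the context history. It assumes a known HMM, finite reward variance, diverse posteriors, a finite density of near-ties, and a lower bound $\pi_{\min}$ on the learner's probability of acting optimally.

With independent contexts, the optimal rate under such conditions is $\log T$. We show that latent dynamics remove this barrier. An estimation error $\epsilon$ costs $O(\epsilon)$, and only when two actions are within $O(\epsilon)$ of each other. In those same rounds, one bit about the previous reward has a value that does not shrink with $\epsilon$.

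**Contributions.** (i) We give an algorithm that needs no $\pi_{\min}$ assumption and only a reward moment of order greater than one. (ii) We prove a regret bound in which $T$ is replaced by the smaller of $T$ and a time set by the transition matrix (Theorem 2, Corollary 1). (iii) We prove a matching lower bound for each singular or nearly singular positive transition matrix (Theorem 3). (iv) We extend bounded regret to unknown HMMs (Theorem 4).

## 2 RELATED WORK

**Linear Bandits.** For i.i.d. contexts, Goldenshluger and Zeevi [2009, 2013] related optimal regret to a margin condition, with rate $\log T$ at a linear margin. We follow their use of the van Trees inequality. Bastani et al. [2021] play greedily and explore when a design matrix degenerates, a device we also use. The bounded regret results of Hao et al. [2020] and Papini et al. [2021] require a positive minimum gap, which we do not assume.

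**Latent Bandits.** The closest successor to Nelson et al. is Li and Stoltz [2026]. They learn the HMM and obtain high-probability bounds of $\tilde O(T^{7/8})$ for state-dependent rewards and $\tilde O(T^{3/4})$ for belief-dependent rewards.

**Partially Observed Control.** Against policies that plan with all observations, Zhou et al. [2021] obtain $\tilde O(T^{2/3})$ regret, and Russo et al. [2025] obtain $\tilde O(\sqrt T)$ with a known observation model. It is familiar that past rewards can help a learner beat a restricted benchmark [Ortner et al., 2012]. The algorithms of Nelson et al. also use rewards for inference, although their analysis does not. That weak information has first-order value at a point of indifference is known in decision theory [De Lara and Gossner, 2020]. Our contribution is to show that this value pays for learning, uniformly over instances, and to determine when it starts to do so.

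**Heavy Tails.** We use the median-of-means method [Bubeck et al., 2013, Hsu and Sabato, 2016].

## 3 PROBLEM SETTING

### 3.1 LATENT BANDITS AND REGRET

The state $z_t\in\{1,\dots,Z\}$ is a Markov chain with row-stochastic transition matrix $\Phi=(\phi_{z',z})$ and mixing rate
$$\gamma=\min_{z',z''}\sum_z\min(\phi_{z',z},\phi_{z'',z})>0.$$
The context $x_t$ has density $\theta(\cdot|z_t)$ on an arbitrary space. Each of $K\ge2$ actions has a potential reward $r_t(a)$, whose unknown law depends on $(z_t,a)$. Contexts and potential rewards are independent given the states. The learner sees $x_t$, selects $a_t$, and receives $r_t=r_t(a_t)$.

The mean rewards form vectors $\mu^{(a)}\in[-1,1]^Z$. For some known $\nu\in(1,2]$, every reward law has centered absolute $\nu$-th moment at most $\sigma^\nu$. We write $\beta=1-1/\nu$, so finite variance corresponds to $\beta=1/2$.

Until Section 5.4, the HMM is known. The learner can then compute the posterior $p_t$ of $z_t$ given $x_{1:t}$, and the posterior of the pair $(z_{t-1},z_t)$,
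$$J_t=\operatorname{diag}(p_{t-1})\,\Phi\,\operatorname{diag}\big(p_t/\Phi^\top p_{t-1}\big).\tag{1}$$
The division is entrywise, with $0/0=0$.

Let $a_t^\star$ and $a_t^\circ$ be the actions with the largest and second largest values of $p_t^\top\mu^{(a)}$, with ties broken by index. Put
$$d_t=\mu^{(a_t^\star)}-\mu^{(a_t^\circ)},\qquad G_t=p_t^\top d_t .$$
Regret is defined exactly as in Nelson et al. [2022]:
$$\mathcal R(T)=\sum_{t\le T}\rho_t,\qquad \rho_t=\mathbb E[r_t(a_t^\star)]-\mathbb E[r_t].$$

We use two conditions, required for all $t\ge t_0$, where $t_0\ge3$.

- **(D) Diversity.** For some $h,\lambda\in(0,1]$ and every $a$, $\ \mathbb E[\mathbf 1(a_t^\star=a,\,G_t\ge h)\,p_tp_t^\top]\succeq\lambda\,\mathrm{Id}$.
- **(M) Margin.** For some $\alpha\in[0,1]$ and $L\ge1$, $\ \mathbb P(G_t\le u)\le Lu^\alpha$ for all $u>0$.

Condition (M) is vacuous when $\alpha=0$.

The setting of Nelson et al. is $\nu=2$ and $\alpha=1$, where we read their finite density of near-ties as a bound uniform in $t$. Their eigenvalue condition then implies (D). Indeed, in equilibrium $p_t$ converges in law, and by (M) the limit has no ties. So $\mathbb E[\mathbf 1(a_t^\star=a)p_tp_t^\top]$ converges to their limiting matrix, whose eigenvalues are at least $\lambda_{\min}$. Discarding $\{G_t<h\}$ lowers the eigenvalues by at most $Lh$.

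### 3.2 THE EFFECTIVE GAP

Let $F^{(a)}(u)\in[0,1]^Z$ have entries $\mathbb P(r_t(a)\le u\mid z_t=z)$, and let $U\sim\mathcal N(0,1)$. Define
$$I_t=\min_a\ \mathbb E_U\big|F^{(a)}(U)^\top J_td_t\big|.$$
At a tie, the expression inside the absolute value is the conditional covariance of $\mathbf 1(r_{t-1}(a)\le U)$ and $(d_t)_{z_t}$. It measures how much the previous reward says about the current comparison.

We call $\kappa\in[0,1]$ an *effective gap* if $G_t+I_t\ge\kappa$ almost surely for all $t\ge t_0$. Zero is always an effective gap.

An instance is *$\eta$-regular*, for $\eta>0$, if for all $z,z',x,a$ and $v\in\mathbb R^Z$,
$$\phi_{z',z}\ge\eta,\qquad \theta(x|z)\ge\eta\,\theta(x|z'),\qquad \mathbb E_U|F^{(a)}(U)^\top v|\ge\eta\|v\|_\infty.\tag{2}$$
The last condition holds for some $\eta$ exactly when each action's $Z$ reward laws are linearly independent. For $Z=2$, the two laws need only differ. For general $Z$, it suffices that they be distinct translates of one noise law, as their characteristic functions show.

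Finally, set
$$s_\Phi=\min_{\|v\|_\infty=1}\|\Phi v\|_\infty.$$
This is within a factor $\sqrt Z$ of the smallest singular value of $\Phi$.

**Lemma 1.** *An $\eta$-regular instance satisfying (D) has effective gap $\eta^5h\,s_\Phi$.*

*Proof.* For $t\ge2$, every entry of $p_t$ is at least $\eta^2$. For $t\ge3$, both diagonal factors in (1) therefore have diagonal entries at least $\eta^2$. By (D), any difference $d$ between two actions' mean vectors has $\|d\|_\infty\ge h$. Hence $\|J_td\|_\infty\ge\eta^4h\,s_\Phi$. Now apply the last condition of (2). □

## 4 A TIE-BREAKING ALGORITHM

The algorithm alternates between *plain* rounds, which supply regression data, and *informed* rounds, which use the preceding reward. To *explore* means to play $a_t=1+(\lceil t/2\rceil\bmod K)$.

**Algorithm 1.** Let $M$ be the least odd integer with $M\ge8/(\nu-1)$, and let $n_0=8KM$. Draw $U\sim\mathcal N(0,1)$. Toss one fair coin to decide whether the odd or the even rounds are plain. Explore for $t\le n_0$. For $n=n_0,2n_0,4n_0,\dots$, play *epoch $n$*, the rounds $n<t\le2n$, as follows.

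1. Split the window $(n/2,3n/4]$ into $M$ equal blocks. For each block and action $a$, form the Gram matrix $V=\sum p_tp_t^\top$ over the block's plain rounds with $a_t=a$.
2. If some $V$ has an eigenvalue below $n^{1-\beta/2}$, explore throughout the epoch and skip the remaining steps.
3. On each of these sets of rounds, regress $r_t$ and $\mathbf 1(r_t\le U)$ on $p_t$ by least squares. Let $\hat\mu^{(a)}$ and $\hat F^{(a)}$ be the respective coordinatewise medians over blocks.
4. In a plain round, maximize $p_t^\top\hat\mu^{(a)}$.
5. In an informed round, set
$$y=\mathbf 1(r_{t-1}\le U),\qquad \hat w_1=J_t^\top\hat F^{(a_{t-1})},\qquad\hat w_0=p_t-\hat w_1,$$
and maximize $(p_t+\hat w_y)^\top\hat\mu^{(a)}$.

The vector $\hat w_y$ estimates the unnormalized posterior after seeing $y$. Adding $p_t$ makes the rule conservative: it overturns a clear preference only when the evidence is stronger than needed to break even. The window ends well before the epoch starts, so the estimates are nearly independent of the current state. Actions in plain rounds never depend on $U$.

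## 5 THEORETICAL ANALYSIS

Unless stated otherwise, $C,c>0$ depend only on $Z,K,\gamma,\nu,\sigma,h,\lambda,L,t_0$, and may change from line to line. They do not depend on $T$ or $\kappa$.

### 5.1 ESTIMATION ERROR

In an epoch that does not explore, let $e$ be the largest coordinate error among all $\hat\mu^{(a)}-\mu^{(a)}$ and $\hat F^{(a)}-F^{(a)}(U)$, and put $\xi=\min(8e,2)$. In an epoch that explores, put $\xi=2$.

**Theorem 1.** *Under (D), in epoch $n$ and for every $u>0$,*
$$\mathbb P(\xi>u)\le C(n^\beta u)^{-4/\beta}+Cn^{-2}.$$

*Proof (Outline).* Filter stability bounds a moment of each block's regression error, and the median improves the tail. A coarse estimate already makes greedy play collect well-conditioned data. Appendices A and B give the full proof. □

### 5.2 REGRET BOUND

For $x\ge1$, define
$$\Psi(x)=\sum_{1\le t\le x}t^{-\beta(1+\alpha)}.$$
We write $\wedge$ for the minimum and take $0^{-1/\beta}=\infty$. Our main result is the following.

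**Theorem 2.** *Under (D) and (M), for every effective gap $\kappa$ and every $T$, Algorithm 1 satisfies*
$$\mathcal R(T)\le C\,\Psi\big(T\wedge\kappa^{-1/\beta}\big)-\frac{\kappa}{16}\sum_{t\le T}\mathbb P(G_t\le\kappa/8).\tag{3}$$

*Proof (Outline).* Up to a negligible term, a round loses reward only if $G_t\le\xi$. An informed round with $G_t\le\kappa/8$ gains order $\kappa$, less the estimation error. Each round is informed with probability one half, so only errors above $\kappa/8$ remain unpaid. Appendix C gives the full proof. □

Since $\Psi(Cx)\le C'\Psi(x)$, Lemma 1 gives the following.

**Corollary 1.** *For $\eta$-regular instances satisfying (D) and (M),*
$$\max_{n\le T}\mathcal R(n)\le C\,\Psi\big(T\wedge s_\Phi^{-1/\beta}\big),$$
*where $C$ also depends on $\eta$.*

The main cases are as follows, up to constants.

| Conditions | Any $\Phi$ | Invertible $\Phi$, all $T$ |
|---|---|---|
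| Finite variance, $\alpha=1$ | $\log(2T)$ | $\log(2/s_\Phi)$ |
| Finite variance, no margin | $\sqrt T$ | $1/s_\Phi$ |
| Moment $\nu<2$, no margin | $T^{1/\nu}$ | $s_\Phi^{-1/(\nu-1)}$ |

**Reading the bound.** The middle column follows from $\kappa=0$ and needs no regularity. Its first entry replaces the $\sqrt T$ of Nelson et al. by the rate known for independent contexts. The last column is the new phenomenon. If $\kappa>0$ and near-ties keep occurring with positive frequency, (3) also shows that the regret tends to $-\infty$ linearly.

Bernoulli reward laws are linearly dependent when $Z\ge3$, so they are not regular. Bounded regret is still typical for them.

**Corollary 2.** *Suppose that the chain is in equilibrium, $\Phi$ is invertible, and (D) and the first two conditions of (2) hold. Let rewards be Bernoulli with mean vectors $\mu^{(a)}+b$, for a common $b\in\mathbb R^Z$. For every admissible $b$ outside a finite union of hyperplanes, $\sup_T\mathcal R(T)<\infty$.*

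The proof is at the end of Appendix C.

### 5.3 LOWER BOUND

When $s_\Phi$ is bounded below, Corollary 1 gives a constant. For every other positive transition matrix, its order is optimal.

**Theorem 3.** *Fix $Z\ge2$, $\eta_0>0$, $\nu$ and $\alpha$. There are positive constants $c,s_0,\eta,h,\lambda,L$, depending only on these, with the following property. Let $\Phi$ have entries at least $\eta_0$ and $s_\Phi\le s_0$. For every $T$ and every algorithm, even one that knows the HMM, there is an $\eta$-regular two-action instance with transition matrix $\Phi$ such that*
$$\max_{n\le T}\mathcal R(n)\ge c\,\Psi\big(T\wedge s_\Phi^{-1/\beta}\big).$$
*The instance is in equilibrium, has $\sigma=1$, and satisfies (D) and (M) with $t_0=3$.*

*Proof (Outline).* We align the near-ties with a direction that $\Phi$ almost annihilates. Even the previous state then says little about them, and the learner must estimate a threshold. Appendix D gives the full proof. □

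Over these classes of instances, therefore, **a regret bound independent of $T$ is possible if and only if $\Phi$ is invertible.**

### 5.4 UNKNOWN LATENT DYNAMICS

**Theorem 4.** *Consider a regular instance satisfying (D), with finitely many contexts, invertible $\Phi$, and an emission matrix of rank $Z$. A version of Algorithm 1 that knows only $Z$, $K$, $\nu$ and the context set satisfies $\sup_T\mathcal R(T)<\infty$.*

*Proof (Outline).* We fit the HMM to the frequencies of context triples. The resulting posterior error only has to fall below a fixed multiple of $\kappa$. Appendix E gives the full proof. □

**Comparison with earlier bounds.** The HMM conditions of Theorem 4 are those used by Li and Stoltz [2026] for spectral estimation. They allow more general rewards, and need neither (D) nor linear independence. They also bound the pseudo-regret $\sum_tp_t^\top(\mu^{(a_t^\star)}-\mu^{(a_t)})$, which charges even profitable departures from the oracle. Our bounds concern expected reward, as in Nelson et al., and do not apply to that quantity.

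## 6 CONCLUSION & DISCUSSION

For regular instances with finite variance, the cost of learning stops accumulating after order $s_\Phi^{-2}$ rounds, and the resulting peak regret is optimal. The bounds are tight in $T$ and $s_\Phi$, but we have not optimized the other parameters. They are proved for Algorithm 1, not for linear Thompson sampling. Like the theorem they improve, they require every action to be optimal on a diverse set of posteriors. It remains open how far using several past rewards can weaken the regularity condition.

## A FILTER STABILITY

Let $\mathcal F_i$ be generated by the algorithm's two initial draws and by all states, contexts and potential rewards up to round $i$. For $t>i$, let $p_t^i$ and $J_t^i$ be the laws of $z_t$ and $(z_{t-1},z_t)$ given $\mathcal F_i$ and $x_{1:t}$. They are functions of $(z_i,x_{i+1:t})$.

Put $\Lambda_i=-\log p_i(z_i)$. Since $\mathbb Ee^{\Lambda_i}\le Z$, we have $\mathbb E\Lambda_i\le\log Z$ and $\mathbb P(\Lambda_i>n)\le Ze^{-n}$. Below, $\|\cdot\|_1$ is the entrywise norm.

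Like Nelson et al., we use the contraction theorem of Boyen and Koller [1998]:
$$\mathrm{KL}(\Phi^\top p\,\|\,\Phi^\top p')\le(1-\gamma)\,\mathrm{KL}(p\,\|\,p').$$

**Lemma A.1.** *For any initial law and any $t>i$:*

*(a) $\mathbb E[\|J_t^i-J_t\|_1^2\mid\mathcal F_i]\le2(1-\gamma)^{t-i-1}\Lambda_i$. Hence $\mathbb E\|J_t^i-J_t\|_1\le Ce^{-c(t-i)}$. Both bounds also hold for $p_t^i-p_t$.*

*(b) For Lipschitz $f$,*
$$\mathbb E\big|\mathbb E[f(p_t)\mid\mathcal F_i]-\mathbb Ef(p_t)\big|\le C(\|f\|_\infty+\operatorname{Lip}f)\,e^{-c(t-i)}.$$

*(c) For Lipschitz $f$, a deterministic set $B\subset(n/2,n]$, and $c_1>0$,*
$$\mathbb P\Big(\Big|\sum_{t\in B}\big(f(p_t)-\mathbb Ef(p_t)\big)\Big|>c_1n\Big)\le Ce^{-c\sqrt n},$$
*where the constants also depend on $c_1$ and $\|f\|_\infty+\operatorname{Lip}f$.*

*Proof.* (a) At time $i$, the divergence of the point mass at $z_i$ from $p_i$ is $\Lambda_i$. Each transition contracts the divergence. By the chain rule, conditioning on the next context does not increase its expectation. At the last step, extending both laws from $z_{t-1}$ to $(z_{t-1},z_t)$ preserves the divergence, and we condition on $x_t$ as before. Apply Pinsker's inequality.

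(b) Let $j=\lfloor(i+t)/2\rfloor$. By (a), replacing $p_t$ with $p_t^j$ costs at most $C\operatorname{Lip}(f)e^{-c(t-j)}$. The variable $\mathbb E[f(p_t^j)\mid\mathcal F_j]$ is a function of $z_j$. The law of $z_j$ given $\mathcal F_i$ is within $(1-\gamma)^{j-i}$ of its unconditional law in total variation.

(c) We may assume that $n$ is large. Let $q=\lceil\sqrt n\rceil$. Along each residue class modulo $q$, the terms $f(p_t)-\mathbb E[f(p_t)\mid\mathcal F_{t-q}]$ are bounded martingale differences. By Azuma's inequality, their sum exceeds $c_1n/(2q)$ in absolute value with probability at most $2e^{-cn/q}$. Take a union bound over classes. Bound the remaining terms by (b) and Markov's inequality. □

## B PROOF OF THEOREM 1

By enlarging $C$, we may assume that $n$ exceeds any given constant.

**Step 1: one block.** Fix a block that starts after round $i$, and an action $a$. Write $\mu=\mu^{(a)}$. Let $\chi_t=p_t$ if $t$ is a plain round of the block with $a_t=a$, and $\chi_t=0$ otherwise. The least-squares error is $V^{-1}S$, where
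$$S=\sum_t\chi_t\big(r_t(a)-p_t^\top\mu\big).$$
We use only that $\|\chi_t\|_2\le1$ and that $\chi_t$ is determined by $\mathcal F_i$ and $x_{1:t}$. Decompose
$$S=\sum_t\chi_t\big(r_t(a)-\mu_{z_t}\big)+\sum_t\chi_t\big(\mu_{z_t}-\mu^\top p_t^i\big)+\sum_t\chi_t\,\mu^\top(p_t^i-p_t).$$
We bound the three sums conditionally on $\mathcal F_i$, on the event $\{\Lambda_i\le n\}$.

The first sum is a martingale. The inequality of von Bahr and Esseen [1965] states that $\mathbb E|\sum Y_t|^\nu\le2\sum\mathbb E|Y_t|^\nu$ for real martingale differences and $1\le\nu\le2$. Applied to each coordinate, it bounds the $\nu$-th moment by $Cn$.

Let $X_t$ denote the terms of the second sum. They are bounded, and for $i<j<t$,
$$\mathbb E[X_t\mid\mathcal F_j,x_{1:t}]=\chi_t\,\mu^\top(p_t^j-p_t^i).$$
Lemma A.1(a), applied to the chain started from $z_i$, gives $|\mathbb E[X_j^\top X_t\mid\mathcal F_i]|\le Ce^{-c(t-j)}$. So the second sum has second moment at most $Cn$.

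By Minkowski's inequality and Lemma A.1(a), the third sum has $L^2$ norm at most $C\sqrt{\Lambda_i}\le C\sqrt n$. Altogether,
$$\mathbb E[\|S\|_2^\nu\mid\mathcal F_i]\le Cn\quad\text{on }\{\Lambda_i\le n\}.\tag{4}$$
The same argument applies to the response $\mathbf 1(r_t\le U)$.

**Step 2: the median.** For $\omega\ge1$, call a block *bad* if one of its $2K$ vectors $S$ has norm above $\omega n^{1/\nu}$. By (4), the conditional probability that a block is bad and has $\Lambda_i\le n$ is at most $C\omega^{-\nu}$.

Condition successively on the blocks and take a union bound over subsets of blocks. Since $\nu M/2\ge4/\beta$, a majority of blocks is bad with probability at most $C\omega^{-4/\beta}+MZe^{-n}$. Consequently, for $\tau\ge n^{1-\beta/2}$ and $u>0$,
$$\mathbb P(\text{all }V\succeq\tau\,\mathrm{Id},\ e>u)\le C(\tau u\,n^{-1/\nu})^{-4/\beta}+Ce^{-n}.\tag{5}$$
In particular,
$$\mathbb P(\text{epoch }n\text{ does not explore and }e>h/8)\le Cn^{-2}.\tag{6}$$

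**Step 3: the design.** Define the lead of action $a$ at $p$ as $p^\top\mu^{(a)}-\max_{a'\ne a}p^\top\mu^{(a')}$. Choose a $C$-Lipschitz function $\varphi_a$ with values in $[0,1]$ that equals $1$ where the lead is at least $h$ and $0$ where it is at most $h/2$. Put $f_a(p)=\varphi_a(p)pp^\top$. By (D), $\mathbb Ef_a(p_t)\succeq\lambda\,\mathrm{Id}$.

The window of epoch $n$ is played during epoch $n/2$. Outside the event in (6) for that epoch, there are two cases.

- The epoch explores. Then $V\succeq\sum f_a(p_t)$, summed over the block's plain rounds scheduled for $a$.
- Its error is at most $h/8$. Then $a$ is played in every plain round with $\varphi_a(p_t)>0$. So $V\succeq\sum f_a(p_t)$, summed over all plain rounds of the block.

Over both outcomes of the coin, these index sets form a deterministic family of bounded size, and each has at least $n/(8KM)$ elements. Apply Lemma A.1(c) entrywise to each set. With probability at least $1-Cn^{-2}$, all $V\succeq c_2n\,\mathrm{Id}$, where $c_2=\lambda/(16KM)$.

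On that event epoch $n$ does not explore, because $n$ is large. Now (5) with $\tau=c_2n$ proves the theorem. □

## C PROOFS OF THEOREM 2 AND COROLLARY 2

Fix a round $t\ge t_0$ in epoch $n$. Let $i=3n/4$ and $\mu^\star=\mu^{(a_t^\star)}$.

**Step 1: removing dependence on the estimates.** For a plain round, define
$$\ell_t=p_t^\top(\mu^\star-\mu^{(a_t)}).$$
For an informed round, let $\hat a_y$ be the action selected when the bit equals $y$. Put $w_1=J_t^\top F^{(a_{t-1})}(U)$ and $w_0=p_t-w_1$, and define
$$\ell_t=\ell_{t,0}+\ell_{t,1},\qquad\ell_{t,y}=w_y^\top(\mu^\star-\mu^{(\hat a_y)}).$$

Every action appearing in these formulas is determined by $\mathcal F_i$ and $x_{1:t}$. Given that information, the expected regret of the round is obtained from $\ell_t$ by replacing the weights $p_t,J_t$ with $p_t^i,J_t^i$. Lemma A.1(a) therefore gives
$$\rho_t\le\mathbb E\ell_t+Ce^{-cn}.\tag{7}$$

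**Step 2: two pointwise bounds.** Let $\iota_t$ indicate that round $t$ is informed. We claim that
$$\ell_t\le2\xi\,\mathbf 1(G_t\le\xi),\tag{8}$$
$$\ell_t\le2\xi+\iota_t\big(2G_t-|w_1^\top d_t|\big).\tag{9}$$

If $\xi=2$, both hold because $\ell_t$, $G_t$ and $|w_1^\top d_t|$ are at most $2$. Otherwise $e<1/4$. Since $\|\hat w_y-w_y\|_1\le e$, each score maximized by the algorithm is within $4e$ of its true value. The selected action thus maximizes the true score to within $\xi$. This proves both claims for plain rounds.

For an informed round, let $g_y=p_t^\top(\mu^\star-\mu^{(\hat a_y)})\ge0$. Comparing $\hat a_y$ with $a_t^\star$ and with $a_t^\circ$ gives
$$\ell_{t,y}+g_y\le\xi,\qquad\ell_{t,y}+g_y\le\xi+G_t+w_y^\top d_t.\tag{10}$$
Either $\hat a_y=a_t^\star$ and $\ell_{t,y}=0$, or $g_y\ge G_t$. So the first inequality yields $\ell_{t,y}\le\xi\mathbf 1(G_t\le\xi)$, which proves (8).

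Since $w_0^\top d_t+w_1^\top d_t=G_t\ge0$, some $y$ has $w_y^\top d_t\le G_t-|w_1^\top d_t|$. Use the second inequality of (10) for this $y$ and the first for the other. This proves (9).

**Step 3: setting the gain against the loss.** Let $\mathcal N=\{G_t\le\kappa/8\}$, an event that depends only on the contexts. When $t$ is informed, round $t-1$ is plain, so $a_{t-1}$ does not depend on $U$. Integrating over $U$ first, and then over the coin, gives
$$\mathbb E\big[\mathbf 1_{\mathcal N}\,\iota_t(2G_t-|w_1^\top d_t|)\big]\le\tfrac12\mathbb E\big[\mathbf 1_{\mathcal N}(2G_t-I_t)\big]\le-\tfrac{5\kappa}{16}\mathbb P(\mathcal N).\tag{11}$$
The last step uses $I_t\ge\kappa-G_t$.

On $\mathcal N$, we have $2\xi\le\kappa/4+2\xi\mathbf 1(\xi>\kappa/8,\,G_t\le\xi)$. Off $\mathcal N$, the inequality $G_t\le\xi$ forces $\xi>\kappa/8$. Use (9) on $\mathcal N$ and (8) off $\mathcal N$. With (7), we obtain
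$$\rho_t\le2\,\mathbb E\big[\xi\,\mathbf 1(\xi>\kappa/8,\ G_t\le\xi)\big]-\frac\kappa{16}\mathbb P(G_t\le\kappa/8)+Ce^{-cn}.\tag{12}$$

**Step 4: the unpaid errors.** Let $u_l=2^ln^{-\beta}$ for $l\ge0$, stopping at the first value that is at least $2$. Put $\mathcal E_0=\{\xi\le u_0\}$ and $\mathcal E_l=\{u_{l-1}<\xi\le u_l\}$. These events lie in $\mathcal F_i$, and Theorem 1 gives
$$\mathbb P(\mathcal E_l)\le C2^{-4l/\beta}+Cn^{-2}.$$

The gap is a $2$-Lipschitz function of the posterior. Apply Lemma A.1(b) to a $(2/u_l)$-Lipschitz function lying between $\mathbf 1(G\le u_l)$ and $\mathbf 1(G\le2u_l)$. With (M), this yields
$$\mathbb P(\mathcal E_l,\ G_t\le u_l)\le L(2u_l)^\alpha\,\mathbb P(\mathcal E_l)+Cne^{-cn}.$$

Write $T_\kappa=\kappa^{-1/\beta}$. Multiply by $u_l$, sum over $l$ with $u_l>\kappa/8$, and use $1+\alpha\le2/\beta$. The expectation in (12) is at most
$$Cn^{-\beta(1+\alpha)}\sum_{l:\,u_l>\kappa/8}2^{-2l/\beta}+Cn^{-2}\le Ct^{-\beta(1+\alpha)}\min\{1,(T_\kappa/t)^2\}+Ct^{-2}.$$
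Summed over $t\le T$, this is at most $C\Psi(T\wedge T_\kappa)$, because the terms with $t>T_\kappa$ contribute at most $CT_\kappa^{1-\beta(1+\alpha)}\le C\Psi(T_\kappa)$. The first $\max(t_0,n_0)$ rounds add a constant. This proves Theorem 2. □

**Proof of Corollary 2.** Extend the stationary process to negative times, and let $\bar J_t$ be the pair posterior given the infinite context history. Its law does not depend on $t$.

A positive matrix strictly contracts Hilbert's projective metric [Birkhoff, 1957], and multiplication by a positive likelihood vector preserves that metric. Hence $\|J_t-\bar J_t\|_1\le Ce^{-ct}$ almost surely, with instance-dependent constants. The gap is a continuous function of the pair posterior and does not depend on $b$.

If the gap has no zero on the compact support of $\bar J_t$, then $G_t$ is bounded away from zero for large $t$. Theorem 2 applies with $\kappa>0$ and $\alpha=0$.

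Otherwise, fix $J$ in the support with gap zero. For every difference $d$ of two actions' mean vectors, $Jd\ne0$ by the proof of Lemma 1. Exclude the finitely many hyperplanes
$$\{b:(\mathbf 1-\mu^{(a)}-b)^\top Jd=0\}.$$
For $0\le U<1$, we have $F^{(a)}(U)=\mathbf 1-\mu^{(a)}-b$. So $I_t-2G_t$ exceeds a positive constant whenever $J_t$ is near $J$, and $\liminf_t\mathbb E(I_t-2G_t)_+>0$.

Use (9) on $\{I_t>2G_t\}$ and (8) elsewhere, integrating as in (11). This gives
$$\rho_t\le2\mathbb E\xi-\tfrac12\mathbb E(I_t-2G_t)_++Ce^{-cn}.$$
By Theorem 1, $\mathbb E\xi\to0$. Thus $\rho_t<0$ for all large $t$. □

## D PROOF OF THEOREM 3

In this appendix, constants depend only on $Z,\eta_0,\nu,\alpha$. Write $s=s_\Phi$ and take $s_0\le\eta_0/32$. Choose $v$ with $\|v\|_\infty=1$ and $\|\Phi v\|_\infty=s$. Let $0<\delta\le\delta_0=1/(4Z)$. The instances are indexed by $\vartheta\in[-\delta/2,\delta/2]$, and the chain starts from an equilibrium state $z_0$.

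**Contexts.** The context space consists of the interval $[-\delta,\delta]$ and $2Z$ symbols $(\pm,j)$. A base probability measure $m$ spreads mass $\delta^\alpha/2$ uniformly over the interval, and the rest equally over the symbols. With $\epsilon_0=\eta_0/32$, the densities relative to $m$ are
$$\theta(x|z)=1+xv_z,\qquad\theta((\pm,j)|z)=1\pm\big(v_z/2+\epsilon_0\mathbf 1(z=j)\big).$$
They integrate to one, lie in $[1/4,2]$, and do not depend on $\vartheta$.

**Rewards.** Put
$$c_0=\frac1{8Z},\qquad N=\delta^{-1/\beta},\qquad d_\vartheta(z)=\frac{v_z}{1+\vartheta v_z}.$$
In state $z$, action 2 pays $z/(2Z)$. Action 1 pays $z/(2Z)+c_0(v_z+\zeta)$, where
$$\mathbb P(\zeta=\pm2N\delta)=\frac1{2N}\Big(1\pm\frac{d_\vartheta(z)-v_z}{2\delta}\Big),$$
and $\zeta=0$ otherwise. Here $|d_\vartheta(z)-v_z|\le\delta$ and $\mathbb E|\zeta|^\nu=2^\nu$. So the moment condition holds with $\sigma=1$, and $\mu^{(1)}-\mu^{(2)}=c_0d_\vartheta$.

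**Regularity.** For either action, each reward law has a main atom in $[0,1]$ of mass at least $1-1/N$. These atoms are at least $1/(4Z)$ apart, and $N\ge16Z^2$.

Given $v'\in\mathbb R^Z$, let $H(u)=F^{(a)}(u)^\top v'$, and let $o$ be the main atom of a state maximizing $|v'_z|$. For $0<u<1/(8Z)$,
$$|H(o+u)-H(o-u)|\ge\big(1-(Z+1)/N\big)\|v'\|_\infty\ge\|v'\|_\infty/2.$$
Integrating over $u$ proves the last condition of (2). The first two are immediate.

**The key identity.** Define $D(z',x)=\sum_z\phi_{z',z}\theta(x|z)d_\vartheta(z)$. For $x$ in the interval,
$$D(z',x)=(\Phi v)_{z'}+(x-\vartheta)g_{z'},\qquad g_{z'}=\sum_z\frac{\phi_{z',z}v_z^2}{1+\vartheta v_z}\ge\frac{\eta_0}2.\tag{13}$$
At a symbol $(\pm,j)$, $D$ equals this expression at $x=\pm1/2$, plus a term of size at most $2\epsilon_0$. Since $|\vartheta|\le1/16$, we get $\pm D(z',(\pm,j))\ge\eta_0/8$ for every $z'$.

**Margin and diversity.** The quantity $p_t^\top d_\vartheta$ equals $\sum_{z'}p_{t-1}(z')D(z',x_t)$ divided by a positive number that is at most $2$. At a symbol, the sign therefore determines the best action, and $G_t\ge h:=c_0\eta_0/16$.

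On the interval, the numerator is affine in $x_t$ with slope at least $\eta_0/2$. So for $u<h$,
$$\mathbb P(G_t\le u)\le C\delta^\alpha\min(1,u/\delta)\le Cu^\alpha.$$
Enlarging $L$ covers $u\ge h$ and proves (M).

For either sign, the likelihood vectors of the $Z$ symbols are the rows of $\mathbf 1(\mathbf 1\pm v/2)^\top\pm\epsilon_0\mathrm{Id}$. This matrix has bounded entries and determinant at least $\epsilon_0^{Z-1}/2$ in absolute value. Its least singular value is therefore at least $c$. The corresponding posteriors arise by scaling columns by numbers at least $\eta_0$ and rows by numbers at least $1/2$. Each symbol has conditional probability at least $1/(16Z)$. This proves (D).

**Reduction to estimation.** Let $\psi_t(x)$ indicate that the algorithm, given its history and random seed, would select action 1 if $x_t=x$. Let $\psi^\vartheta(x)$ indicate that $x$ is a positive symbol or a point of the interval above $\vartheta$. The oracle does at least as well as the rule $\psi^\vartheta$, so
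$$\rho_t\ge c_0\,\mathbb E\int D(z_{t-1},x)\big(\psi^\vartheta(x)-\psi_t(x)\big)\,m(dx).$$

The symbols contribute nonnegatively. Let $W$ be the length of the subset of $[-\delta,\delta]$ on which the two rules differ. The integral of $|x-\vartheta|$ over that set is at least $W^2/4$. By (13), the integral over the interval is at least
$$\frac{\delta^{\alpha-1}}4\Big(\frac{\eta_0W^2}8-sW\Big)\ge\delta^{\alpha-1}(cW^2-Cs^2).$$
The estimator $\hat\vartheta_t=\delta-\int_{-\delta}^\delta\psi_t(x)\,dx$ satisfies $|\hat\vartheta_t-\vartheta|\le W$.

Give $\vartheta$ the prior density proportional to $\cos^2(\pi\vartheta/\delta)$, whose Fisher information is $4\pi^2/\delta^2$. Even with the past states revealed, each round supplies Fisher information at most $C/(N\delta^2)$, since only the law of $\zeta$ depends on $\vartheta$. The likelihood is smooth and has fixed support.

The van Trees inequality [Gill and Levit, 1995] bounds Bayes squared error below by the reciprocal of the sum of the prior information and the expected data information. It gives $\mathbb EW^2\ge c\delta^2/(1+t/N)$ under the prior. Hence, for each $n$, some $\vartheta$ has
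$$\mathcal R(n)\ge\delta^{\alpha-1}\sum_{t\le n}\Big(\frac{c\delta^2}{1+t/N}-Cs^2\Big).\tag{14}$$

**Choice of scale.** Take $n=\lfloor T\wedge(s_0/s)^{1/\beta}\rfloor\ge1$, so that $s\le s_0n^{-\beta}$.

- If $\beta(1+\alpha)<1$, let $\delta=\delta_0n^{-\beta}$. Then $N\ge n$. For small enough $s_0$, (14) is at least $cn^{1-\beta(1+\alpha)}$.
- Otherwise $\nu=2$ and $\alpha=1$. Let $\delta=\delta_0$. For small enough $s_0$, the $t$-th summand is at least $c/t$.

In both cases, $\mathcal R(n)\ge c\Psi(n)\ge c'\Psi(T\wedge s^{-1/\beta})$. □

## E PROOF OF THEOREM 4

Here constants may depend on the instance, and we may assume that $n$ is large.

**The modification.** For epoch $n$, compute the empirical law of consecutive context triples in $x_{1:n/2}$. Choose an HMM with positive entries whose stationary triple law minimizes the Euclidean distance to it, to within $1/n$. Use this model, started from the uniform prior, to compute all posteriors $\hat p_t,\hat J_t$ in steps 1–5 of the epoch.

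**Parameter error.** Use the residue-class argument of Lemma A.1(c) with lag $\lceil n^{1/6}\rceil$, together with geometric mixing of the chain. It shows that the empirical triple law is within $Cn^{-1/3}$ of the stationary one, except with probability $Cn^{-2}$. The same then holds for the fitted law.

We recover the parameters by the spectral argument of Anandkumar et al. [2012]. Let $\Theta$ be the emission matrix with rows indexed by states, and let $\varpi$ be the equilibrium law. The matrix of triple probabilities with middle symbol $x$ is
$$P_x=O_-^\top\operatorname{diag}(\Theta_{\cdot x})\,O_+,\qquad O_-=\Phi^\top\operatorname{diag}(\varpi)\Theta,\qquad O_+=\Phi\Theta.$$
Restrict each of $O_\pm$ to $Z$ columns on which the true matrix is invertible. Then $P=\sum_xP_x$ is invertible for every model whose triple law is near the true one, and
$$P^{-1}P_x=O_+^{-1}\operatorname{diag}(\Theta_{\cdot x})\,O_+.$$

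The true rows of $\Theta$ are distinct, so some fixed linear combination of these matrices has simple eigenvalues. Its spectral projections $\Pi_z$ are locally Lipschitz in the triple law, and so are the entries $\Theta_{zx}=\operatorname{tr}(\Pi_zP^{-1}P_x)$.

The pair law is $\Theta^\top\operatorname{diag}(\varpi)\Phi\Theta$. Applying pseudoinverses and normalizing rows recovers $\Phi$, again in a locally Lipschitz way. After relabeling states, which does not affect the actions, the fitted parameters have error at most $Cn^{-1/3}$.

**Posterior error.** In Hilbert's projective metric, each true filter step is a strict contraction, and using the fitted parameters adds at most $Cn^{-1/3}$. Together with (1), this gives
$$\|\hat p_t-p_t\|_1+\|\hat J_t-J_t\|_1\le Cn^{-1/3}\quad\text{for all }t>n/2,\tag{15}$$
except with probability $Cn^{-2}$.

**Regret.** The fit uses only contexts from before the regression window. So (4) still holds when the weights $\chi_t$ are built from $\hat p_t$. On (15), replacing $p_t$ by $\hat p_t$ in the residuals and Gram matrices changes each by at most $Cn^{2/3}$.

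In an epoch that does not explore, this adds at most $Cn^{\beta/2-1/3}=o(1)$ to $e$. Hence (6) holds with any fixed positive tolerance in place of $h/8$. Step 3 of Appendix B also still applies, because scores change by $o(1)$ and Gram matrices by $o(n)$. So epoch $n$ explores with probability at most $Cn^{-2}$.

Redefine $\xi=\min(8e+Cn^{-1/3},2)$, with $\xi=2$ if the epoch explores or (15) fails. Whenever $\xi<2$, the selected actions maximize the true scores to within $\xi$. Plain actions still do not depend on $U$. Steps 1–3 of Appendix C therefore give (12), with $\kappa>0$ from Lemma 1.

Since $\mathbb P(\xi>\kappa/8)\le Cn^{-2}$, we conclude that $\rho_t\le Ct^{-2}$, which is summable. □
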